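# Node-Weighted Survivable Network Design within O(log k) for k Terminals and Arbitrary Element-Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized $O(\log k)$-approximation algorithm for node-weighted survivable network design with $k$ terminals, where each pair of terminals requires a prescribed number of paths that share no edge and no nonterminal node. The guarantee does not depend on the requirements, the degrees, or the size of the graph. It is optimal up to a constant factor unless NP = ZPP. The same guarantee holds, relative to the cut relaxation, for covering any integer-valued proper function by hyperedges.

## 1. INTRODUCTION

Klein and Ravi [14] showed that the node-weighted Steiner tree problem with $k$ terminals can be approximated within $2\ln k$, and that the same is true of every problem defined by a 0–1 proper function. Because these problems contain set cover, only the constant can be improved [4, 11]. So when a single path per pair is required, node weights cost exactly a factor of order $\log k$.

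It is natural to ask what they cost when the network must survive failures. With edge weights, the size $r$ of the largest requirement does not affect the guarantee. The $O(\log r)$ bound of Goemans et al. [8] was improved to 2 by Jain [13], and Fleischer, Jain, and Williamson [5] obtained the same factor when nonterminal nodes may fail.

With node weights, the logarithmic guarantees known to us are all multiplied by a function of $r$. Nutov [16, 17] extended spider decompositions to connectivity augmentation and obtained $O(r\log n)$ on graphs with $n$ nodes; see also [2, 3, 6]. Zhao, Nagamochi, and Ibaraki [20] avoid $r$, but their ratio is the largest degree of a node of positive cost. One can also solve $k-1$ minimum-cost flow problems and lose a factor $k-1$.

There is a reason for this situation. Raising the connectivity one unit at a time can lose a factor $\log r$ even with edge weights [8]. Iterated rounding avoids that loss, but it pays for a node once for each incident edge that it uses.

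In this paper we show that the guarantee of Klein and Ravi holds, up to a constant, for all requirements. We first buy nodes at random according to a fractional solution, and prove that iterated rounding is cheap afterwards. The proof decomposes a *dual* solution into spiders and shows that random sampling reduces the value of every spider at once. This leaves each requirement short by at most $k^3$, however large it was. A greedy procedure then supplies what is missing.

We use several existing ideas. The passage from nodes to hyperedges, and back to priced edges, is from [20] (see also [3]). Lemma 4.1 is an argument of discrete convex analysis [15, 18], and Hirai [12] has used star-valued potentials for related multiflow problems. The greedy procedure combines the ratio rule of [14], the moats of [1, 10, 19], and the idea of treating the most deficient cuts first [8].

### Preliminaries

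Let $G$ be an undirected graph with nonnegative costs on nodes and edges, and let $T$ be a set of $k\ge2$ terminals. Each pair $s,t\in T$ has a nonnegative integer requirement $r(s,t)$. Paths are *element-disjoint* if they share no edge and no nonterminal node. We seek a cheapest subgraph that contains $T$ and has $r(s,t)$ element-disjoint $s$–$t$ paths for every pair. We may assume that terminals cost nothing.

**THEOREM 1.1.** *There is a randomized algorithm, running in expected polynomial time, that on every feasible instance of this problem returns a feasible subgraph of cost $O(\log k)$ times the optimum.*

It matters that the paths of one pair may not share a costly node. If they need only be edge-disjoint, a reduction from densest subgraph makes a polylogarithmic ratio unlikely even for two terminals [16].

We restate the problem for a hypergraph $(V,E)$. The vertices are the terminals and the ends of edges at nonterminal nodes. Each edge of $G$ becomes a hyperedge joining its two ends. Each nonterminal node becomes a hyperedge containing all the ends at that node. Hyperedges inherit their costs $c_e$, which we scale to integers. Let $m=|E|$.

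A hyperedge *crosses* $S\subseteq V$ if it meets both $S$ and $V\setminus S$, and $\delta(S)$ is the set of such hyperedges. Let $f(S)$ be the largest requirement of a pair separated by $S$, or zero if there is none. By Menger's theorem, we seek a cheapest $F\subseteq E$ that *covers* $f$, meaning that $|\delta(S)\cap F|\ge f(S)$ for all $S$. Let $x$ be an optimal solution, and $L$ the value, of

$$\min\ c\cdot x\quad\text{subject to}\quad x(\delta(S))\ge f(S)\ \ (S\subseteq V),\qquad 0\le x\le 1. \tag{1}$$

We assume $L>0$, since otherwise the hyperedges of cost zero cover $f$.

A function $h$ is *skew-supermodular* if for all $A,B$,

$$h(A)+h(B)\le\max\{h(A\cap B)+h(A\cup B),\ h(A\setminus B)+h(B\setminus A)\}.$$

Subtracting the cut function of a hypergraph preserves this property, since cut functions are symmetric and submodular. We use only the following facts about $f$, which are proved in greater generality in Section 5.

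* **(F1)** $f(\emptyset)=0$, $f(S)=f(V\setminus S)$, and $f(S)$ depends only on $S\cap T$.
* **(F2)** $f$ is skew-supermodular.
* **(F3)** For nonnegative weights $z$ on hyperedges, $f(S)-z(\delta(S))$ can be maximized in polynomial time, also after contracting sets of vertices.

We also use Jain's theorem [13]. *For an ordinary graph and an integer skew-supermodular function, a cover costing at most twice the optimum of (1) can be found in polynomial time, provided that (1) is feasible and its constraints can be separated in polynomial time.*

## 2. THE ALGORITHM

Put $\Delta=k^3$. The algorithm has two stages. The *current cost* of a hyperedge is zero if it has been bought, and $c_e$ otherwise.

### The first stage

Let $E_1=\{e: c_e\le L/\Delta\}$ and $f_1=\max(f-\Delta,0)$. The function $f_1$ arises from smaller requirements, so it too satisfies (F1)–(F3). The hyperedges outside $E_1$ have total $x$-value at most $\Delta$. Hence the restriction of $x$ to $E_1$ satisfies the cut constraints for $f_1$. This stage uses only $E_1$.

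The *port instance* for given current costs is defined as follows. For each $e\in E_1$ and each $p\in e$, add a new vertex $(e,p)$. Join it to $p$ by a *port edge* whose price is half the current cost of $e$. Let $\hat e$ be the set of new vertices of $e$. For a subset $S$ of the enlarged vertex set $V'$, put

$$f'(S)=f_1(S\cap V)-|\{e\in E_1:\hat e\text{ crosses }S\}|.$$

The task is to cover $f'$ by port edges. This task is feasible, $f'$ is symmetric and skew-supermodular, and (F3) provides separation.

1. Buy every $e\in E_1$ with $x_e>1/68$.
2. Perform $q=\lceil\log_2k\rceil$ *rounds*, each consisting of $128m$ independent *draws*. A draw selects $e\in E_1$ with probability $x_e/m$, and selects nothing with the remaining probability. Buy everything selected.
3. If Step 2 cost more than $512qL$, or if the relaxation of the port instance has value greater than $2561(1+\log_2k)L$, undo Step 2 and repeat it.
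4. Apply Jain's theorem to the port instance. Buy each hyperedge of which at least two port edges are chosen.

Step 4 costs at most twice the value of the relaxation, and the hyperedges bought in it cover $f_1$. To see the latter, extend a given $S\subseteq V$ to $V'$. If the chosen port edges of $e$ all attach on one side of $S$, put all of $\hat e$ on that side. Otherwise put each $(e,p)$ on the side of $p$. No chosen edge crosses the extended set, so at least $f_1(S)$ of the sets $\hat e$ cross it. Each of these comes from a bought hyperedge that crosses $S$.

### The second stage

Buy all hyperedges of cost zero. Let $F$ denote the hyperedges bought so far, and let $g(S)=f(S)-|\delta(S)\cap F|$. Each vertex has a *label* $\ell(v)$, initially $\Delta$ for terminals and 0 for other vertices. Write $\ell(S)$ for the largest label in $S$, with $\ell(\emptyset)=0$. We maintain the invariant

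$$g(S)\le\ell(S)\quad\text{for all }S, \tag{2}$$

which holds initially because $F$ covers $f_1$. When all labels are zero, $F$ covers $f$.

There is one *phase* for each threshold $j=2^a-1$, with $a=\lfloor\log_2\Delta\rfloor,\dots,1,0$. A terminal is *active* if its label exceeds $j$. Its *weight* is then $w(v)=4^{\ell(v)-j}$. Let $W$ be the total weight of the active terminals. The phase applies the following lemma until no terminal is active.

**LEMMA 2.1.** *If some terminal is active, one can find in polynomial time a set $Q\subseteq E\setminus F$ and a nonempty set $D$ of active terminals such that buying $Q$ and lowering each label in $D$ by one preserves (2), and*

$$c(Q)\le\frac{248\,L}{j+1}\cdot\frac{w(D)}{W}.$$

In Sections 3 and 4 we show that the test in Step 3 is passed with constant probability, and we prove Lemma 2.1.

## 3. SPIDER DECOMPOSITION

In this section, sums over hyperedges range over $E_1$.

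**DEFINITION.** A *leg* is a chain $A_1\subset\dots\subset A_s$ of nonempty subsets of $T$. A *spider* is a collection of legs whose largest members are pairwise disjoint.

The inclusion diagram of a spider, with a root added, is a spider in the sense of [14]. A spider has at most $k$ legs. It is determined by naming, for each terminal that it uses, the leg and the first member of that leg containing the terminal. Hence there are at most $(k^2+1)^k\le\exp(k^2)$ spiders.

**THEOREM 3.1.** *Every laminar family of nonempty subsets of $T$ can be partitioned into at most $1+\log_2k$ spiders.*

*Proof.* Group the members $A$ by $\lfloor\log_2|A|\rfloor$. Within a group, the maximal members are disjoint. Two members contained in the same maximal member are too large to be disjoint, so they are nested. ∎

We next assign a value to a spider. A *potential* for the leg $A_1\subset\dots\subset A_s$ is a function $\pi:V\to\mathbb R_{\ge0}$ that vanishes on $T\setminus A_s$ and has a constant value $h_i$ on each $A_i\setminus A_{i-1}$, where $A_0=\emptyset$ and $h_1\ge\dots\ge h_s$. With $h_{s+1}=0$, define

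$$\nu(\pi)=\int_0^\infty f_1(\{\pi>t\})\,dt=\sum_i f_1(A_i)(h_i-h_{i+1}).$$

Thus $\nu$ is linear and depends only on the values at terminals. For a nonempty vertex set $Z$, let $\mathrm{mx}_Z(\pi)$ be the maximum of $\pi$ on $Z$, and let $\mathrm{rg}_Z(\pi)$ be the maximum minus the minimum. Integrating the cut constraints gives

$$\nu(\pi)\le\sum_e x_e\,\mathrm{rg}_e(\pi). \tag{3}$$

For a nonnegative cost vector $b$, put

$$\mathrm{val}_b(\pi)=\nu(\pi)-\sum_e(\mathrm{rg}_e(\pi)-b_e)^+,$$

where $y^+=\max(y,0)$. By (3) and $x\le1$, we have $\mathrm{val}_b(\pi)\le b\cdot x$. The *value* of a leg is the supremum of $\mathrm{val}_b$ over its potentials. The value $P(b)$ of a spider is the sum of the values of its legs. Then $0\le P(b)\le k\,b\cdot x$, and $P(2b)=2P(b)$.

If $b$ is integral, each supremum is attained by an integer potential. Indeed, for $\xi$ uniform in $[0,1)$, the potential $\lfloor\pi+\xi\rfloor$ has expected value $\mathrm{val}_b(\pi)$, and the values of integer potentials are integers bounded above.

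**LEMMA 3.2.** *For current costs $b$, the relaxation of the port instance has value at most $1+\log_2k$ times the largest value $P(b)$ of a spider.*

*Proof.* By duality, the value of the relaxation is the maximum over $y\ge0$ of

$$\sum_S y_Sf'(S)-\sum_a\Big(\sum_{S:\ a\text{ crosses }S}y_S-\mathrm{price}(a)\Big)^+, \tag{4}$$

where $a$ ranges over the port edges. Choose an optimal $y$ that minimizes $\sum y_S|S||V'\setminus S|$. Suppose that two sets in its support cut $V'$ into four nonempty parts. Shifting weight to the pair of sets supplied by skew-supermodularity would keep $y$ optimal and decrease this sum. So no such sets exist. After complementing the sets that contain some fixed vertex, the support is laminar. We may discard the sets without terminals, since $f'\le0$ on them.

Apply Theorem 3.1 to the intersections of the remaining sets with $T$, and split $y$ into one part for each leg. Expression (4) is at most the sum of its values on the parts.

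The support of one part is a chain. Put $\pi(v)=\sum_{S\ni v}y_S$, summing over that part. On $V$ this is a potential for the leg, and the value of (4) on the part is

$$\nu(\pi)-\sum_e\Big[\mathrm{rg}_{\hat e}(\pi)+\sum_{p\in e}\big(|\pi(p)-\pi(e,p)|-b_e/2\big)^+\Big].$$

The triangle inequality, applied to the vertices of $e$ where $\pi$ is largest and smallest, shows that the bracket is at least $(\mathrm{rg}_e(\pi)-b_e)^+$. So each part contributes at most the value of its leg. ∎

The potentials of different legs may overlap. The next lemma separates them. Given a potential $\pi_i$ for each leg $i$ of a spider, define

$$\tilde\pi_i=\Big(\pi_i-\max_{i'\ne i}\pi_{i'}\Big)^+,$$

where an empty maximum is zero. These functions have pairwise disjoint supports. Also $\tilde\pi_i$ agrees with $\pi_i$ on $T$, so it is a potential with the same $\nu$. Finally,

$$\mathrm{rg}_e(\tilde\pi_i)\le\mathrm{rg}_e(\pi_i)+\max_{i'\ne i}\mathrm{rg}_e(\pi_{i'}). \tag{5}$$

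**LEMMA 3.3.** *For every hyperedge $e$ and every $\beta\ge0$,*

$$\sum_i(\mathrm{rg}_e(\tilde\pi_i)-2\beta)^+\le\sum_i(\mathrm{rg}_e(\pi_i)-\beta)^+.$$

*Proof.* Let $I=\{i:\mathrm{rg}_e(\tilde\pi_i)>2\beta\}$. If $|I|\le1$, use (5). Otherwise, for $i\in I$, let $p_i$ maximize $\tilde\pi_i$ on $e$. For distinct $i,i'\in I$,

$$\mathrm{rg}_e(\tilde\pi_i)+\mathrm{rg}_e(\tilde\pi_{i'})\le(\pi_i-\pi_{i'})(p_i)+(\pi_{i'}-\pi_i)(p_{i'})\le\mathrm{rg}_e(\pi_i)+\mathrm{rg}_e(\pi_{i'}).$$

Averaging over all pairs gives $\sum_{I}\mathrm{rg}_e(\tilde\pi_i)\le\sum_I\mathrm{rg}_e(\pi_i)$, and the lemma follows. ∎

## 4. THE PERFORMANCE GUARANTEE

### The effect of a round

Buying a hyperedge need not reduce the value of any leg, because a path that enters the hyperedge must still find its way to a terminal. We therefore analyze an auxiliary process in which a path may stop there. The process is not part of the algorithm.

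Fix a leg, an integral cost vector $b$, and a finite list of nonempty vertex sets called *sinks*. On integer potentials, define

$$U(\pi)=\mathrm{val}_b(\pi)-\tfrac14\sum_{\text{sinks }Z}\mathrm{mx}_Z(\pi).$$

We write $\vee$ and $\wedge$ for pointwise maximum and minimum.

**LEMMA 4.1.** *The function $U$ has a pointwise least maximizer $\tau$, and $U(\pi\wedge\tau)\ge U(\pi)$ for every $\pi$. Adding a sink $Z$ lowers $\max U$ by at least $\mathrm{mx}_Z(\tau)/4$.*

*Proof.* For integer potentials $\pi,\pi'$ and an integer $s\ge0$, the functions $(\pi-s)\vee\pi'$ and $\pi\wedge(\pi'+s)$ are integer potentials. We claim that

$$U(\pi)+U(\pi')\le U\big((\pi-s)\vee\pi'\big)+U\big(\pi\wedge(\pi'+s)\big). \tag{6}$$

The two new functions sum to $\pi+\pi'$, so the $\nu$ terms agree. Their maxima on a sink sum to at most $\mathrm{mx}_Z(\pi)+\mathrm{mx}_Z(\pi')$. On a hyperedge, let $\pi-s$ and $\pi'$ span the intervals $[\alpha,\beta]$ and $[\alpha',\beta']$. The new ranges are at most $\max(\beta,\beta')-\max(\alpha,\alpha')$ and $\min(\beta,\beta')-\min(\alpha,\alpha')$. These two numbers have the same sum as the old ranges, and neither exceeds the larger old range. Since $(\cdot-b_e)^+$ is convex and nondecreasing, (6) follows.

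The values of $U$ are multiples of $1/4$ and are bounded above, so a maximizer exists. By (6) with $s=0$, the maximizers are closed under $\wedge$. Hence there is a least one, $\tau$, and (6) also gives $U(\pi\wedge\tau)\ge U(\pi)$.

Next let $\pi\le\tau$ and $d=\max_v(\tau(v)-\pi(v))$. We show by induction on $d$ that $U(\pi)\le U(\tau)-d/4$. For $d\ge1$, apply (6) to $\tau$ and $\pi$ with $s=d-1$. The potential $\tau\wedge(\pi+s)$ is below $\tau$ and different from it, so its value is at most $U(\tau)-1/4$. The potential $(\tau-s)\vee\pi$ is below $\tau$ at distance $d-1$, so its value is at most $U(\tau)-(d-1)/4$. This completes the induction.

After $Z$ is added, it is still enough to maximize over $\pi\le\tau$, since $\mathrm{mx}_Z$ is monotone. Such a potential now has value at most $U(\tau)-(d+\mathrm{mx}_Z(\pi))/4\le U(\tau)-\mathrm{mx}_Z(\tau)/4$. ∎

**LEMMA 4.2.** *Fix a spider and a round. Let $c^0$ and $c^1$ be the current costs before and after the round, and let $N$ be the set drawn in it. Conditional on the earlier rounds, with probability at least $1-\exp(-32k^2)$,*

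$$P(c^1)\le\tfrac12P(c^0)+2c(N)+256L.$$

*Proof.* Put $b=2c^0$ and $P_0=P(b)=2P(c^0)$. Each leg $i$ keeps its own list of sinks, initially empty. Let $U_i$ and $\tau_i$ be as in Lemma 4.1 for the current list, and let $\Phi=\sum_i\max U_i$. Then $\Phi$ starts at $P_0$, never increases, and stays nonnegative.

Sinks are given out by two rules. Each sink $Z$ given to leg $i$ comes with a *height* $h$ satisfying $h\ge\mathrm{mx}_Z(\tau_i)$ at that moment.

* **Rule A.** If there are a vertex $p$, a number $h>0$, and 32 legs with $h/4<\tau_i(p)\le h$, give each of these legs the sink $\{p\}$ with height $h$.
* **Rule B.** When a hyperedge $e$ with $b_e>0$ is drawn, give the sink $e$, with height $4b_e$, to every leg that has not yet received it and has $\mathrm{mx}_e(\tau_i)\le4b_e$.

Before each draw, Rule A is applied as long as possible. By Lemma 4.1, an application lowers $\Phi$ by more than $2h$ and by at least $1/4$. So there are finitely many applications, and their heights sum to at most $P_0/2$.

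Let $\mathrm{gain}(e)$ be the sum of $\mathrm{mx}_e(\tau_i)/4$ over the legs that would receive $e$ if it were drawn now. Drawing $e$ lowers $\Phi$ by at least $\mathrm{gain}(e)$. Moreover, $\mathrm{gain}(e)\le kb_e\le\Gamma$, where $\Gamma=2kL/\Delta$.

*Claim 1. At the end of the round, $P(c^1)\le\Phi+b(N)+P_0/8$.*

Take optimal integer potentials for $c^1$ and separate them. By Lemma 3.3, we obtain integer potentials $\sigma_i$ with disjoint supports such that

$$P(c^1)\le\sum_i\mathrm{val}_{2c^1}(\sigma_i)=\sum_i\Big[\mathrm{val}_b(\sigma_i)-\sum_{e\in N}\min(\mathrm{rg}_e(\sigma_i),b_e)\Big]. \tag{7}$$

Replay the process for leg $i$, starting with $\omega=\sigma_i$. Just before a sink $Z$ of height $h$ is given, replace $\omega$ by $\omega\wedge\tau_i$. This does not decrease $U_i(\omega)$. The new sink then decreases $U_i(\omega)$ by at most $\min(\mathrm{mx}_Z(\sigma_i),h)/4$. Therefore, at the end,

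$$\mathrm{val}_b(\sigma_i)\le\max U_i+\tfrac14\sum_{\text{sinks }(Z,h)\text{ of }i}\min(\mathrm{mx}_Z(\sigma_i),h). \tag{8}$$

Substitute (8) into (7). At a single vertex, at most one $\sigma_i$ is positive. So an application of Rule A contributes at most $h/4$, and all applications contribute at most $P_0/8$. A hyperedge $e\in N$ contributes at most

$$\sum_i\big[\min(\mathrm{mx}_e(\sigma_i),b_e)-\min(\mathrm{rg}_e(\sigma_i),b_e)\big].$$

A term of this sum vanishes unless $\sigma_i$ is positive on all of $e$, which happens for at most one $i$. The sum is thus at most $b_e$, proving the claim.

*Claim 2. Whenever Rule A does not apply, $\Phi\le128L+4\sum_ex_e\,\mathrm{gain}(e)$.*

Let $X_e=\sum_i(\mathrm{rg}_e(\tau_i)-b_e)^+$. Since $\nu(\tau_i)=\nu(\tilde\tau_i)$, inequality (3) gives

$$\Phi\le\sum_e\Big[x_e\sum_i\mathrm{rg}_e(\tilde\tau_i)-X_e-\tfrac14\sum_{i\text{ has received }e}\mathrm{mx}_e(\tau_i)\Big]. \tag{9}$$

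If $b_e=0$, the bracket is at most zero, by Lemma 3.3 with $\beta=0$. Suppose $b_e>0$, so that $x_e\le1/68$ by Step 1. Write $M_i=\mathrm{mx}_e(\tau_i)$. Only the legs for which $\tilde\tau_i$ is positive somewhere on $e$ contribute to the first sum. They are of three kinds.

* *Low legs* have $M_i\le4b_e$. For them we use $\mathrm{rg}_e(\tilde\tau_i)\le M_i$.
* *Steep legs* have $M_i>4b_e$ and $\mathrm{rg}_e(\tau_i)\ge M_i/2$. For them, $\mathrm{rg}_e(\tilde\tau_i)\le M_i\le4(\mathrm{rg}_e(\tau_i)-b_e)$. Together they contribute at most $4X_e$.
* *Flat legs* are the others. They satisfy $\tau_i>M_i/2$ throughout $e$. Let $h$ be the largest $M_i$ of a flat leg. Every flat leg has the largest potential at some vertex of $e$, so it has $M_i>h/2$. Thus $h/4<\tau_i\le h$ throughout $e$ for every flat leg. As Rule A does not apply, there are fewer than 32 flat legs. By (5), each contributes at most $2(b_e+X_e)$.

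Hence

$$\sum_i\mathrm{rg}_e(\tilde\tau_i)\le\sum_{\text{low}}M_i+64b_e+68X_e.$$

In the bracket of (9), the terms $X_e$ and the low legs that have already received $e$ make a nonpositive contribution, because $x_e\le1/68$. What remains is at most $64x_eb_e+4x_e\,\mathrm{gain}(e)$. Since $b\cdot x\le2L$, the claim follows.

By Claim 1, the lemma's inequality holds if the round ends with $\Phi\le\max(P_0/8,256L)$. Call the round *bad* otherwise. In a bad round $P_0>256L$, and before every draw Claim 2 gives $\sum_ex_e\,\mathrm{gain}(e)>\Phi/8>P_0/64$. So the conditional expectations of the $128m$ gains sum to more than $2P_0$, while the gains themselves sum to at most $P_0$.

Let $Y_s\in[0,1]$ be the gain of draw $s$ divided by $\Gamma$, and let $\mu_s$ be its conditional expectation. Since $\exp(-y)\le1-0.63y$ on $[0,1]$, the process $\exp\big(\sum_s(0.63\mu_s-Y_s)\big)$ is a supermartingale starting at 1. In a bad round it ends above $\exp(P_0/(4\Gamma))>\exp(32k^2)$. Markov's inequality completes the proof. ∎

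**COROLLARY 4.3.** *The test in Step 3 is passed with probability at least $1/4$.*

*Proof.* The inequality of Lemma 4.2 holds for all spiders and all rounds except with probability $q\exp(-31k^2)<1/4$. Let $N_t$ be the set drawn in round $t$, so that $\mathbb E\,c(N_t)\le128L$. Every spider starts with value at most $kL\le2^qL$. Outside the exceptional event, it ends with value at most

$$L+512L+\sum_{t=1}^q2^{t-q}\cdot2c(N_t).$$

The last sum does not depend on the spider and has expectation at most $512L$. It exceeds $2048L$ with probability at most $1/4$. The cost of Step 2 exceeds $512qL$ with probability at most $1/4$. Now apply Lemma 3.2. ∎

### The proof of Lemma 2.1

Call $S$ *tight* if $g(S)=\ell(S)>j$, and call $\ell(S)$ its *level*. Let $A,B$ be tight with $\ell(A)\ge\ell(B)$. Skew-supermodularity of $g$ and (2) imply that either the pair $A\cup B,\ A\cap B$ or the pair $A\setminus B,\ B\setminus A$ consists of tight sets, of levels $\ell(A)$ and $\ell(B)$ respectively.

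For an active terminal $u$, let $\mathcal R_u$ be the family of tight sets in which $u$ is the only vertex of largest label. For $X\in\mathcal R_u$ and tight $A$, we obtain three facts.

* **(a)** If $\ell(A)\ge\ell(u)$ and $u\in A$, then $X\cap A\in\mathcal R_u$, and $A\cup X$ is tight of level $\ell(A)$.
* **(b)** If $\ell(A)\ge\ell(u)$ and $u\notin A$, then $X\setminus A\in\mathcal R_u$, and $A\setminus X$ is tight of level $\ell(A)$.
* **(c)** If $\ell(A)<\ell(u)$, then $X\cup A$ or $X\setminus A$ belongs to $\mathcal R_u$.

If some $\mathcal R_u$ is empty, take $Q=\emptyset$ and $D=\{u\}$. So assume that none is empty.

**Growing moats.** Put $\lambda=8L/((j+1)W)$ and $\rho_u=\lambda w(u)$. A *link* is a pair of vertices of a specified hyperedge outside $F$, and it has the cost of that hyperedge. We raise variables $y_S$, initially zero. A link is *saturated* when the variables of the sets it crosses sum to its cost.

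Process the active terminals in order of nondecreasing label. Each terminal $u$ grows a *moat* $X_u\in\mathcal R_u$. The *atoms* of $u$ are the maximal earlier moats and the single vertices outside them. Let $\mathcal A_u$ consist of the members of $\mathcal R_u$ that are unions of atoms. By (a), this family is closed under union and intersection.

Given $S\in\mathcal R_u$, form $S^\circ$ by adding each atom $X_v$ with $v\in S$ and removing each atom $X_v$ with $v\notin S$. By (a) and (b), $S^\circ\in\mathcal A_u$. In particular, $\mathcal A_u$ is nonempty.

Start with the least member $X$ of $\mathcal A_u$, and raise $y_X$. If a saturated link has its *tail* $p$ in $X$ and its *head* $p'$ outside $X$, replace $X$ by the least member of $\mathcal A_u$ containing $X\cup\{p'\}$. We say that $u$ *absorbs* this link, and that the link *brings in* the new vertices. Continue until $u$ has raised a total of $\rho_u$, and let $X_u$ be the final set.

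If the required member of $\mathcal A_u$ does not exist, we say that $u$ *escapes* by the link. We then put $X_u=X$ and end the whole growth process.

No link is ever oversaturated, and the moats form a laminar family. If $X_v$ is an atom of $u$ contained in $X_u$, call $v$ a *child* of $u$. A child has a smaller label, so $\rho_v\le\rho_u/4$.

The least members needed here can be computed by (F3). To test whether a member of $\mathcal A_u$ contains a set $Y\ni u$ and misses a given vertex, contract each atom and contract $Y$. Also contract the given vertex together with all vertices other than $u$ of label at least $\ell(u)$. If this last group is merged with $Y$, the answer is no. Otherwise, by (2) and symmetry, the desired members are exactly the sets containing $Y$ with $g\ge\ell(u)$.

**Routes.** A *mark* is a pair $(u,p)$ with $p\in X_u$. It *generates* the following, together with everything that they generate in turn:

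* the mark $(v,p)$, if $p$ lies in the moat of a child $v$ of $u$;
* the link of $u$ that brought in $p$, if there is one, and the marks of $u$ at both ends of that link.

A mark also counts as generating itself. The *route* of a mark is the set of links it generates.

The links of $u$ in the route of $(u,p)$ form a sequence $a_1,\dots,a_t$, possibly empty. The tail of $a_1$ lies in the initial set of $u$, each $a_s$ brings in the tail of $a_{s+1}$, and $a_t$ brings in $p$. Every other link of the route lies inside an atom of $u$. Consequently each of the successive sets $X$ of $u$ is crossed by at most one link of the route.

**LEMMA 4.4.** *Let $A$ be a tight set crossed by no link in the route of $(u,p)$.*

*(i) If $\ell(A)\ge\ell(u)$, then $p\in A$ if and only if $u\in A$.*

*(ii) If $(u,p)$ generates a mark of a terminal $v\in A$ with $\ell(v)=\ell(A)$, then $p\in A$.*

*Proof.* We use induction on the order of processing.

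(i) First let $A\in\mathcal R_u$. By induction, $A$ and $A^\circ$ agree on $p$ and on the ends of $a_1,\dots,a_t$. The set $A^\circ$ contains the initial set of $u$. Suppose it contains the tail of $a_s$. It then contains the head. If $X$ is the set just before $a_s$ was absorbed, then $A^\circ\cup X\in\mathcal A_u$, so $A^\circ$ contains everything that $a_s$ brings in. Following the sequence, we get $p\in A^\circ$, and hence $p\in A$.

For general $A$, apply this case to $X_u\cap A$ or $X_u\setminus A$, as given by (a) or (b). The route lies inside $X_u$, so it crosses neither set.

(ii) If $v=u$, use (i). Otherwise $\ell(A)<\ell(u)$. By induction, applied to a mark of a child of $u$, the set $A$ contains either $p$ or an end of some $a_s$. In the latter case it contains both ends.

Let $X$ be the set just before $a_s$ was absorbed. Then $p\notin X$, and $a_s$ is the only link of the route crossing $X$. So no link of the route crosses $X\cup A$ or $X\setminus A$. By (c), one of these sets lies in $\mathcal R_u$, and by (i) it contains $p$. Therefore $p\in A$. ∎

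**Moves.** A *move* is specified by a hyperedge $e\notin F$, its *center*, and by *source* marks $(u,p_u)$ for distinct terminals $u$, with every $p_u\in e$. Let $Q$ consist of $e$ and the hyperedges of all links generated by the sources. The terminals occurring in generated marks are the *feet*. Let $K$ be the set of feet.

**LEMMA 4.5.** *After $Q$ is bought, all feet except at most one of each label can have their labels lowered by one without violating (2). Moreover, $c(Q)\le c_e+12\rho(K)$.*

*Proof.* Call a tight set a *threat* if no hyperedge of $Q$ crosses it and all its vertices of largest label are feet. Only a threat can violate (2) after the move.

By Lemma 4.4(ii), every threat meets $e$, and hence contains $e$. Uncrossing two threats of the same level therefore cannot produce two disjoint threats, so their intersection is a threat. At each level that has threats, *spare* one foot of that label in the least threat, and lower all other feet. This preserves (2).

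A suitable foot can be found by trying each candidate. At level $i$, contract the candidate together with the vertices of larger label and the non-feet of label $i$, and use (F3) to check that no set has $g\ge i$ once $Q$ is bought. The same test without a candidate tells whether any foot must be spared.

It remains to bound the cost of the generated links. An *entry* of a foot $u$ is either

* an end, lying in $X_u$, of a generated link absorbed by a later terminal, counted once for each link; or
* a source $(u',p)$ with $p\in X_u\subseteq X_{u'}$.

Let $n_u$ be the number of entries. The generated links absorbed by $u$ lie on the routes of the marks of $u$ at its entries. So a set raised by $u$ is crossed by at most $n_u$ generated links of $u$, by at most $n_u$ of later terminals, and by none of earlier terminals. A set raised by a terminal that is not a foot is crossed by no generated link. All generated links are saturated, so their total cost is at most $2\sum_{u\in K}\rho_un_u$.

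Let $u$ be a foot. Each entry of a child $v$ is an entry of $u$, the source of $v$ itself, or an end of a link of $u$. At most one link of $u$ has its head in $X_v$.

To count tails, let the predecessor of a generated link of $u$ be the link that brought in its tail, or a common root if there is none. The resulting tree has at most $n_u$ leaves, and links with tails in the same atom have the same predecessor. So at most $n_u$ tails remain after one is discarded from each atom. It follows that

$$\sum_{v\in K\text{ a child of }u}(n_v-3)^+\le2n_u.$$

A foot that is not the child of a foot has just one entry. Hence

$$\sum_{u\in K}\rho_un_u\le3\rho(K)+\sum_{u\in K}\frac{\rho_u}4\cdot2n_u,$$

which gives $\sum_{u\in K}\rho_un_u\le6\rho(K)$. ∎

We now choose the move. Let $D$ be the set of lowered feet. The spared feet have distinct labels, so their total $\rho$ is at most $4/3$ times the largest $\rho$ of a foot.

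*Case 1: some $u$ escapes*, by a link with tail $p$ and head $p'$. Let the center $e$ be the hyperedge of this link. Take the source $(u,p)$, and also the source $(v,p')$ if $p'$ lies in an atom $X_v$. Every moat containing $p$ or $p'$ belongs to a foot. Since the link is saturated, $c_e\le\rho(K)$.

We claim that some foot of label $\ell(u)$ is lowered. This is clear if there are two such feet. Otherwise a threat of that level would be a set $S\in\mathcal R_u$ containing $e$. By Lemma 4.4(i), $p'\in S^\circ$. Then $S^\circ\cup X_u\in\mathcal A_u$ contains $X_u\cup\{p'\}$, contradicting the escape. So there is no such threat, and $u$ is lowered.

No foot has a larger label than $u$. Therefore $\rho(K)\le\rho(D)+\frac43\rho_u\le\frac73\rho(D)$.

*Case 2: no terminal escapes.* Let $y'$ consist of the first half of the amount raised by each terminal, so that $\sum y'_S=\lambda W/2$. Every raised set has $x(\delta(S)\setminus F)\ge g(S)\ge j+1$. Consequently

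$$\sum_{e\notin F}x_e\sum_{S:\ e\in\delta(S)}y'_S\ \ge\ (j+1)\lambda W/2=4L,$$

and for some $e\notin F$ the inner sum is at least $4c_e>0$. Take this $e$ as the center.

The sets raised by one terminal are nested, so those crossed by $e$ are all crossed by a single link of $e$. Thus each $u$ contributes at most $\min(c_e,\rho_u/2)$ to the inner sum.

If a contributor has $\rho_u>2c_e$, then $e\subseteq X_u$. Otherwise some link of $e$ would cross every set in the second half of the growth of $u$, and would be oversaturated. Once $e$ lies in a moat, no later terminal contributes. So at most one contributor has $\rho_u>2c_e$.

The other contributors supply at least $3c_e$, so their total $\rho$ is at least $6c_e$. For each of them take a source $(u,p_u)$ with $p_u\in e\cap X_u$. Then $c_e\le\rho(K)/6$, and every foot has $\rho_u\le2c_e$. The spared feet account for at most $\frac83c_e\le\frac49\rho(K)$, so $\rho(K)\le\frac95\rho(D)$.

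In both cases $D$ is nonempty and

$$c(Q)\le13\rho(K)\le31\rho(D)=31\lambda\,w(D).$$

This proves Lemma 2.1. ∎

### The total cost

*Proof of Theorem 1.1.* By Corollary 4.3, Step 2 is performed at most four times in expectation. Steps 1, 2, and 4 together cost $O(\log k)L$.

A phase with threshold $j$ starts with all labels at most $2j+1$, so $W\le k\cdot4^{j+1}$. Each application of Lemma 2.1 lowers the integer $W$ by at least $\frac34w(D)$. Comparing with a harmonic sum, the phase costs at most

$$\frac{331L}{j+1}\big(1+\ln(k\cdot4^{j+1})\big)=331L\Big(\frac{1+\ln k}{j+1}+\ln4\Big).$$

The numbers $1/(j+1)$ sum to at most 2, and there are at most $1+3\log_2k$ phases. So the second stage also costs $O(\log k)L$. It applies Lemma 2.1 at most $k\Delta$ times, and the weights have polynomially many bits. Since $L$ is at most the optimum, the theorem follows. ∎

## 5. GENERAL NODE-WEIGHTED NETWORK-DESIGN PROBLEMS

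Klein and Ravi extended their theorem to the 0–1 proper functions of Goemans and Williamson [10]. Ours extends to all integer-valued proper functions. A function $f:2^V\to\mathbb Z_{\ge0}$ is *proper* if $f(\emptyset)=0$, $f(S)=f(V\setminus S)$, and $f(A\cup B)\le\max(f(A),f(B))$ for disjoint $A$ and $B$. Its *terminals* are the vertices $v$ with $f(\{v\})>0$. The functions arising from pairwise requirements are proper.

**THEOREM 5.1.** *Let $f$ be a proper function with $k\ge2$ terminals, given by an evaluation oracle. Let $(V,E)$ be a hypergraph with nonnegative costs such that $E$ covers $f$. In expected polynomial time one can find a subset of $E$ that covers $f$ and costs $O(\log k)$ times the optimum of (1).*

*Proof.* Properness is preserved by passing to $\max(f-\Delta,0)$, by adding vertices on which the function does not depend, and by contraction. It therefore suffices to verify (F1)–(F3) for a proper function. These facts are known [7, 8], and we include the short proofs.

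For (F1), adding a nonterminal to $S$ does not increase $f$. By symmetry, neither does removing one.

For (F2), consider the four sets $A\cap B$, $A\setminus B$, $B\setminus A$, and $V\setminus(A\cup B)$. Replacing $A$ or $B$ by its complement leaves the required inequality unchanged. So we may assume that $f$ is least on $A\cap B$. Then $f(A)\le f(A\setminus B)$ and $f(B)\le f(B\setminus A)$.

For (F3), compute a Gomory–Hu tree of the weighted cut function. This can be done in polynomial time for any symmetric submodular function [9]. Given a nonempty proper subset $S$, let $S_1,\dots,S_t$ be the cuts defined by the tree edges crossing $S$. Each has weight at most $z(\delta(S))$.

Delete these edges from the tree. The complement of each resulting component is a disjoint union of sides of the cuts $S_i$, and $S$ is a disjoint union of components. Thus $f(S)\le\max_if(S_i)$. It follows that the maximum of $f(S)-z(\delta(S))$ is attained by the empty set or by a cut of the tree. ∎

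The relaxation (1) includes the set-cover relaxation: add a common root to every set, and require each element to be connected to the root. Hence its worst-case integrality gap over proper functions with $k$ terminals is $\Theta(\log k)$.

## 6. CONCLUSIONS AND OPEN PROBLEMS

When measured by the number of terminals, node-weighted network design with arbitrary element-connectivity requirements is no harder to approximate than set cover, up to a constant factor. Our constant is large, and we do not know whether it can be brought close to one. Nor do we know how to derandomize the first stage, whose analysis takes a union bound over exponentially many spiders.

The main remaining question concerns hyperedges of size at most $d$. Is the integrality gap of (1) then $O(\log d)$, independently of both $k$ and the requirements? Such a bound would contain Jain's theorem, up to a constant, as the case $d=2$. Our proof does not give it, since both the decomposition into spiders and the second stage lose a factor $\log k$ even on ordinary graphs.
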